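# Conformal Gauge Fields from Neural Networks of Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the spinning neurons of Dogra, Halverson and Naskar need infinite width to give a free theory. We normalize the weight vector inside the activation and study the embedding-space correlators at points in general position. For $d\ge4$, $\Delta+J>0$ and a Poisson number of neurons of any positive mean, Wick's theorem holds exactly, with a non-zero two-point function, if and only if $d$ is even and $\Delta+J$ is an integer in $[\frac{d+2}{4},\frac d2]$. In these cases the least fixed width that reproduces the correlators up to $2m$ points is $m$. In $d=4$ the condition is $\Delta=2-J$. Analytic continuation to the null cone then gives the gauge-invariant correlators, at separated points, of Maxwell theory, linearized Weyl gravity and the free Fradkin–Tseytlin fields of all higher integer spins. No divergence is discarded, and no limit in $\Delta$ or in the width is taken.

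## 1 Introduction

Wide random neural networks become Gaussian processes [1]. The neural network–field theory (NN/FT) correspondence uses this to construct free fields at infinite width $N$, and it reads the $1/N$ corrections as interactions [2,3]. Conformal fields were brought into this framework in [4]. One takes a homogeneous network on $\mathbb R^{d+2}$ with rotation-invariant parameters, computes its correlators, and continues them to the null cone of $\mathbb R^{d+1,1}$. The polynomial scalar examples are studied further in [5].

Dogra, Halverson and Naskar [6] extended the construction to spin $J$ and dimension $\Delta$ with the neuron

$$
\mathcal F(X,Z)=(\tilde\Theta\cdot X)^{-\Delta-J}B(X,Z)^J,\qquad B=(\Theta\cdot X)(\eta\cdot Z)-(\eta\cdot X)(\Theta\cdot Z),\tag{1.1}
$$

whose parameters are Gaussian. They reach the 4d Maxwell CFT from $J=1$ by three operations. A divergent Schwinger integral $\int dv/v$ is replaced by $1$, the width is sent to infinity, and the field is divided by $\sqrt{1-\Delta}$ as $\Delta\to1$. The two limits must be taken in this order. The cosine network of Ferko, Hackett and Halverson [7] also gives Maxwell theory at infinite width, with $1/N$ corrections to the four-point function.

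An appendix of [6] contains a curious zero. With $D=d+2$, a single-neuron correlator of $F^2$ turns out to be proportional to $(D-6)(D-8)$, so it vanishes in four dimensions. Finite-width corrections are made of single-neuron correlators. Can all of them vanish, and if so, for which fields?

In this work we show that they can, once $\tilde\Theta$ is normalized to unit length. The fields remain real and the parameters have an ordinary probability distribution. For $d\ge4$ and $\Delta+J>0$, we find the following.

1. With a Poisson number of neurons, the embedding-space correlators in general position obey Wick's theorem, with a non-zero two-point function, exactly when
$$
d\ \text{is even},\qquad \Delta+J\in\mathbb Z,\qquad \frac{d+2}{4}\le\Delta+J\le\frac d2.\tag{1.2}
$$
2. Under (1.2), a fixed number $m$ of neurons is necessary and sufficient to reproduce these correlators up to $2m$ points.
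3. In $d=4$, condition (1.2) selects $\Delta=2-J$. For $J\ge1$ this is the dimension of the conformal gauge field of spin $J$ [8]. For $J=1$, the field-strength correlators in general position are, before continuation, those of five-dimensional Maxwell theory on $\mathbb{RP}^5$.
4. For $d=4$, $\Delta=2-J$ and every $J\ge1$, the divergence at the null cone is pure gauge. The finite remainder gives the separated-point correlators of the free conformal gauge field.

Thus Maxwell theory needs none of the three operations above. The restriction to general position is essential, because our networks are not Gaussian random distributions. Their non-Gaussianity is supported on a set of configurations of measure zero, which the continuation to the null cone does not use. Harvey [9] and Ferko and Mutchler [10] show, under their respective assumptions, that a finite-width network on physical space cannot satisfy all the Osterwalder–Schrader axioms. Our networks live on the embedding space, so there is no conflict. The necessity statement in item 2 is a counterpart of their results.

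Several ingredients are classical. The zero we use is a property of homogeneous distributions [11], and we extend it to any number of points by partial fractions, as is done for hyperplane arrangements [12]. Annihilating sums of ridge functions by differential operators is also standard [13]. There are close analogues in de Sitter space: contact correlators carry a sine factor with similar zeros [14], and late-time probability measures in odd bulk dimension can be given by local conformal actions [15,16]. Neural representations of bulk fields in AdS are studied in [17]. To our knowledge, the four statements above are new.

Section 2 reviews the construction and fixes its meaning. Section 3 treats Wick's theorem, Section 4 identifies the gauge theories, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 Review of Spinning Neurons

Throughout, $d\ge4$, $D=d+2$, $J\ge0$ is an integer and $\tau=\Delta+J>0$. The power in (1.1) is singular on a hyperplane, so we define it by the distribution

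$$
\sigma_\tau(t)=\tfrac12\left[(t+i0)^{-\tau}+(t-i0)^{-\tau}\right].
$$

This is real for real $\tau$ and equals $t^{-\tau}$ for $t>0$. For a positive integer $\tau$ it is the Hadamard finite part of $t^{-\tau}$. We use the following facts [11, §3.2]. The family $\sigma_\tau$ is tempered, homogeneous of degree $-\tau$ and entire in $\tau$, and

$$
\sigma_0=1,\qquad t\,\sigma_\tau=\sigma_{\tau-1},\qquad \sigma_\tau'=-\tau\,\sigma_{\tau+1}.\tag{2.1}
$$

The neuron is

$$
\mathcal F(X,Z)=\sigma_\tau(\tilde\Theta\cdot X)\,B(X,Z)^J.\tag{2.2}
$$

For $\tilde\Theta\neq0$ it is a real distribution in $X\in\mathbb R^D$ and a polynomial in the polarization $Z$, which is unconstrained for now.

Points $X_1,\dots,X_n\in\mathbb R^D$ are in **general position** if any $\min(n,D)$ of them are linearly independent. Such configurations form an open set of full measure. An identity holds *in general position* if it holds between distributions on this set, for all polarizations.

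As in [4,6], conformal correlators are defined by continuing the Euclidean ones as functions of the inner products. We continue from general position, and we approach the Poincaré section [18] through the surfaces

$$
X=(1,\ x^2-\epsilon,\ x),\qquad Z=(0,\ 2x\cdot z,\ z).\tag{2.3}
$$

Here $x\in\mathbb R^d$ and the metric is $X^2=-X^+X^-+X^\mu X^\mu$. Then $X_i^2=\epsilon$ and

$$
X_1\cdot X_2=\epsilon-\tfrac12x_{12}^2,\qquad X_1\cdot Z_2=z_2\cdot x_{12},\qquad Z_1\cdot Z_2=z_1\cdot z_2.\tag{2.4}
$$

For distinct points and large positive $\epsilon$, the cosines $c_{ij}=1-x_{ij}^2/2\epsilon$ lie in $(-1,1)$, where the Euclidean formulas below apply directly. We move $\epsilon$ into the upper or lower half-plane and write $\langle\cdots\rangle_\epsilon$ for the continued correlator. The **null cone limit** is $\epsilon\to0$ along a non-real ray.

## 3 Wick's Theorem at Finite Width

### 3.1 Normalized ensembles

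We keep $\Theta,\eta$ standard Gaussian and draw $\tilde\Theta$ uniformly from the unit sphere $S^{D-1}$, all independently. The network is

$$
\mathcal F^{\rm net}=w\sum_{a=1}^N s_a\,\mathcal F^{(a)}.\tag{3.1}
$$

The neurons $\mathcal F^{(a)}$ are i.i.d., the $s_a$ are independent fair signs, and $(N,w)$ is independent of both. We use two choices of $(N,w)$.

- **Poisson width:** $N$ is Poisson with mean $\lambda>0$, and $w=\lambda^{-1/2}$.
- **Fixed width:** $N\ge1$ is fixed, and $w=g^{-1/2}$, where $g>0$ has density $g^Ne^{-g}/N!$.

A smeared neuron is a polynomial in $\Theta,\eta$ whose coefficients are continuous in $\tilde\Theta$, so it has all moments. The Poisson network therefore has all moments. The fixed-width network has moments up to order $2N+1$.

### 3.2 Single-neuron correlators

The correlators of one neuron factorize as

$$
M_n=\Big\langle\prod_{i=1}^n\mathcal F(X_i,Z_i)\Big\rangle=S_n\,\Big\langle\prod_{i=1}^nB(X_i,Z_i)^J\Big\rangle,\qquad S_n=\Big\langle\prod_{i=1}^n\sigma_{\tau_i}(\tilde\Theta\cdot X_i)\Big\rangle,\tag{3.2}
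$$

with all $\tau_i=\tau$. It is useful to allow unequal exponents in $S_n$, and we put $\Sigma=\sum_i\tau_i$.

For linearly independent $X_i$, let $\gamma_X$ be the centered Gaussian density on $\mathbb R^n$ with covariance $X_i\cdot X_j$. The analogue of $S_n$ for Gaussian $\tilde\Theta$ is

$$
\mathcal G_n(X)=\int d^nt\;\gamma_X(t)\prod_i\sigma_{\tau_i}(t_i).
$$

This pairs a tempered distribution with a Schwartz function. It is smooth in $X$ and entire in the $\tau_i$.

**Lemma 1.** *For $n\le D$ and all complex $\tau_i$, in general position,*

$$
S_n=\frac{2^{\Sigma/2}\,\Gamma(D/2)}{\Gamma\!\left(\frac{D-\Sigma}{2}\right)}\;\mathcal G_n.\tag{3.3}
$$

#### Two-point functions

For equal exponents write $\mathcal G_2=|X_1|^{-\tau}|X_2|^{-\tau}k_\tau(c)$, where $c$ is the cosine of the angle between $X_1$ and $X_2$. For a positive integer $\tau$,

$$
k_\tau(c)=\frac{1}{\Gamma(\tau)^2}\,\frac{d^{\tau-1}}{dc^{\tau-1}}\,\frac{\arcsin c}{\sqrt{1-c^2}}.\tag{3.4}
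$$

This is holomorphic away from the real rays $|c|\ge1$, so the continuation of Section 2 is unambiguous.

#### Higher-point functions

The coefficient in (3.3) vanishes at $\Sigma=D,D+2,\dots$. For integer exponents the zero persists when there are more points than dimensions.

**Lemma 2.** *Let $n$ be arbitrary. If the $\tau_i$ are non-negative integers and $\Sigma-D\in\{0,2,4,\dots\}$, then $S_n=0$ in general position.*

A Gaussian $\tilde\Theta$ hides this zero, because its radial moment

$$
\langle|\tilde\Theta|^{-\Sigma}\rangle=2^{-\Sigma/2}\,\Gamma\!\left(\tfrac{D-\Sigma}{2}\right)\Big/\,\Gamma\!\left(\tfrac D2\right)\tag{3.5}
$$

has a pole at the same values of $\Sigma$. The pole comes from arbitrarily small weights.

In the $F^2$ correlator of [6] one has $\Sigma=8$, with an extra factor $|\tilde\Theta|^4$ that removes the pole. Multiplying the coefficient in (3.3) by $\langle|\tilde\Theta|^{-4}\rangle$ gives exactly the factor $(D-6)(D-8)$ found there.

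### 3.3 Network correlators

Grouping the points according to the neuron they use gives

$$
\Big\langle\prod_{i=1}^n\mathcal F^{\rm net}(X_i,Z_i)\Big\rangle=\sum_\pi\big\langle w^n\,N(N-1)\cdots(N-|\pi|+1)\big\rangle\prod_{b\in\pi}M_{|b|}.\tag{3.6}
$$

The sum runs over partitions of $\{1,\dots,n\}$ into blocks of even size. Let $W_n$ be the Wick sum, that is, the sum over pairings of products of $M_2$. It is zero for odd $n$.

**Theorem 1.** *Let $d\ge4$, $\Delta+J>0$ and $\lambda>0$. The following are equivalent for the Poisson network.*

*(i) In general position, the two-point function is not identically zero and the $n$-point function equals $W_n$ for every $n$.*

*(ii) Condition (1.2) holds.*

Under (1.2) the correlators in general position do not depend on $\lambda$. One neuron on average gives the same answer as infinitely many.

**Theorem 2.** *Let $d\ge4$ and assume (1.2).*

*(a) For the network of fixed width $N$, the $n$-point function equals $W_n$ in general position for all $n\le2N+1$.*

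*(b) Consider any sum $\sum_{a=1}^Nw_a\mathcal F^{(a)}$ of neurons (2.2) with $\tilde\Theta^{(a)}\ne0$. Give all its parameters an arbitrary joint law for which the smeared fields have finite moments of order $2N+2$. There is no non-empty open set of configurations in $(\mathbb R^D)^{2N+2}$ on which its $(2N+2)$-point function equals $W_{2N+2}$ for all polarizations.*

The least width that reproduces $W_1,\dots,W_{2m}$ in general position is therefore $m$. Part (b) assumes neither independence nor rotation invariance.

## 4 4d Conformal Gauge Fields as NN-CFTs

In $d=4$ the only solution of (1.2) is $\tau=2$, so that $\Delta=2-J$. By Section 3, the theory is identified by its two-point function. We compute this first on the Euclidean embedding space for $J=1$, and then on the null cone for all $J\ge1$. We normalize the field as

$$
h=\nu_J^{-1/2}\,\mathcal F^{\rm net},\qquad \nu_J=2^{J+5}\,\pi^2\,\big((J-1)!\big)^2\,J!\,(J+1)!.\tag{4.1}
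$$

For $J=1$ we write $A=h$, and $\nu_1=128\pi^2$. In this section $n$ is arbitrary for Poisson width, and $n\le2N+1$ for fixed width.

### 4.1 Maxwell theory before continuation

The one-form $A$ is invariant under $(X,Z)\to(tX,tZ)$ for every real $t\neq0$. It therefore lives on $\mathbb{RP}^5$, which we give the metric of the unit sphere. Let $\delta$ be the codifferential.

**Theorem 3.** *Let $d=4$ and $J=\Delta=1$. For every smooth divergence-free vector field $j$ on $\mathbb{RP}^5$,*

$$
\Big\langle\Big(\int A\cdot j\Big)^2\Big\rangle=\frac\pi2\int j\cdot(\delta d)^{-1}j.\tag{4.2}
$$

*Hence the $n$-point functions of $F=dA$ in general position are those of Maxwell theory with action $\frac1{2\pi}\int_{\mathbb{RP}^5}F_{ab}F^{ab}$.*

So this architecture encodes a local action in one dimension more than the CFT. For $\epsilon>0$ the surface (2.3), rescaled to $X^2=1$, is a flat slice of five-dimensional de Sitter space. The null cone limit is thus a late-time limit, in line with [15,16].

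### 4.2 The null cone limit

Let $x=x_{12}\ne0$ and $I_{\mu\nu}=\delta_{\mu\nu}-2x_\mu x_\nu/x^2$. For null $z_1,z_2$ we find

$$
\langle\mathcal F\mathcal F\rangle_\epsilon=(-1)^J\,2^{5-J}J!\,(J+1)!\;\frac{(z_1\cdot I\cdot z_2)^J}{(x^2)^{2-J}}\,\big(\log x^2+\ell_\epsilon\big)+o(1).\tag{4.3}
$$

The constant $\ell_\epsilon$ diverges logarithmically as $\epsilon\to0$.

The bracket in (4.3) is the regulated form of $\frac12\int dv/v$. Replacing that integral by a constant keeps only the tensor structure that multiplies $\ell_\epsilon$. At $\Delta=2-J$ this structure is pure gauge, which is why [6] finds $\langle FF\rangle=0$ at $\Delta=1$. The gauge-invariant content lies in the term $\log x^2$.

Call a **source** a smooth, compactly supported tensor $j^{\mu_1\dots\mu_J}$ on $\mathbb R^4$ that is symmetric, traceless and conserved, and put $h(j)=\int h\cdot j$. These smearings are invariant under the gauge transformations of [8], which shift $h$ by a symmetrized gradient or a pure trace. They include the smeared field strength for $J=1$ and the smeared linearized Weyl tensor for $J=2$.

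Let $E_J$ be the standard fundamental solution of $(-\partial^2)^J$ on $\mathbb R^4$:

$$
E_1=\frac1{4\pi^2x^2},\qquad E_J=\frac{(-1)^{J-1}\,(x^2)^{J-2}\log x^2}{4^J\pi^2\,(J-1)!\,(J-2)!}\quad(J\ge2).\tag{4.4}
$$

**Theorem 4.** *Let $d=4$, $J\ge1$ and $\Delta=2-J$. For sources with pairwise disjoint supports, the null cone limit exists, does not depend on the ray, and is*

$$
\lim_{\epsilon\to0}\big\langle h(j_1)\cdots h(j_n)\big\rangle_\epsilon=\sum_{\rm pairings}\ \prod_{\{a,b\}}\iint d^4x\,d^4y\;j_a(x)\cdot j_b(y)\,E_J(x-y).\tag{4.5}
$$

These are the correlators of the Fradkin–Tseytlin action $\frac12\int h\cdot(-\partial^2)^J\Pi_Jh$, where $\Pi_J$ is the transverse traceless projector. Since $\nu_J>0$, real neurons give the correct sign for every spin.

For $J=2$ the action is that of linearized Weyl gravity. For $J=1$ it is $\frac14\int F_{\mu\nu}F^{\mu\nu}$, and

$$
\langle F_{\mu\nu}(x)F_{\rho\sigma}(0)\rangle=\frac{I_{\mu\rho}I_{\nu\sigma}-I_{\mu\sigma}I_{\nu\rho}}{\pi^2(x^2)^2}.
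$$

For example, two neurons give the exact Maxwell four-point function at separated points.

By (3.3), the two-point function for Gaussian $\tilde\Theta$ is $1/8$ of ours. So the original ensemble of [6] also has a non-zero Maxwell two-point function at $\Delta=1$, once the null cone is approached as a limit.

### 4.3 Other even dimensions

The top value $\tau=d/2$ in (1.2) gives the generalization of Maxwell theory. Let $d=2p+2\ge4$, take independent standard Gaussian vectors $\Theta_0,\dots,\Theta_p$, and use in (3.1) the $p$-form neuron

$$
A(X;Z_1,\dots,Z_p)=\sigma_{p+1}(\tilde\Theta\cdot X)\,\det_{0\le a,b\le p}(\Theta_a\cdot Z_b),\qquad Z_0:=X.\tag{4.6}
$$

For $p=1$ this is (2.2) with $J=\Delta=1$.

**Corollary 5.** *After a real constant rescaling, the null cone limits of the $n$-point functions of the network's field strength $dA$, at separated points, are those of the free $p$-form gauge field in $d=2p+2$.*

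## 5 Discussions

For the neurons that satisfy (1.2), the obstruction to Wick's theorem in general position comes from small values of a Gaussian weight. Normalizing that weight removes it. In $d=4$, demanding this for a spinning neuron forces $\Delta=2-J$, where gauge invariance also removes the divergence at the null cone.

For even $d$ and integer $\tau$ below the range (1.2), Lemma 2 leaves only the finitely many connected correlators of the Poisson network with $n\tau\le d$. For scalars this is the power counting of relevant and marginal couplings. It would be interesting to know which local interactions can be produced in this way.

Our results have three limitations.

- The smeared Poisson field has a positive fourth cumulant, supported outside general position. We obtain exact correlators by continuation, and we do not obtain a way to sample Maxwell fields on $\mathbb R^4$.
- The necessity statements in Theorems 1 and 2 concern the embedding-space correlators. They do not exclude networks that agree with a free theory only after the null cone limit.
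- Theorem 4 concerns disjoint supports. It says nothing about contact terms or the self-energy of a Wilson loop.

## A Calculation Details

### A.1 Sphere averages

**Proof of Lemma 1.** Suppose first that $\operatorname{Re}\tau_i<0$, so that the $\sigma_{\tau_i}$ are continuous homogeneous functions. A standard Gaussian vector has independent length and direction. Hence $\mathcal G_n$ is $S_n$ times the radial moment (3.5), which is (3.3).

Now smear against a test function $f$ supported in general position. The left side of (3.3) becomes the pairing of $\bigotimes_i\sigma_{\tau_i}$ with a test function on $\mathbb R^n$. That test function is the sphere average of the push-forward of $f$ under $X\mapsto(\tilde\Theta\cdot X_i)_i$. Both sides are therefore entire in the $\tau_i$, and the identity holds for all exponents. ∎

**Proof of Lemma 2.** For $n\le D$ use Lemma 1. For $n>D$ we induct on $n$ and, at fixed $n$, on $\tau_1+\dots+\tau_D$.

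If some $\tau_i$ is zero, the point $X_i$ drops out. The other points are still in general position, so the induction on $n$ applies.

Otherwise write $X_n=\sum_{k=1}^Da_k(X)X_k$, where the $a_k$ are smooth in general position. For each $\tilde\Theta$, equation (2.1) gives

$$
\sigma_{\tau_n}(\tilde\Theta\cdot X_n)=\sum_{k=1}^Da_k(X)\,(\tilde\Theta\cdot X_k)\,\sigma_{\tau_n+1}(\tilde\Theta\cdot X_n).
$$

The same multiplication by smooth functions is valid in the tensor product $\prod_i\sigma_{\tau_i}(\tilde\Theta\cdot X_i)$. There the factor $\tilde\Theta\cdot X_k$ lowers $\tau_k$ by one. Averaging over $\tilde\Theta$ gives

$$
S_n[\tau_1,\dots,\tau_n]=\sum_{k=1}^Da_k(X)\,S_n[\dots,\tau_k-1,\dots,\tau_n+1].
$$

Each term has the same $\Sigma$ and a smaller $\tau_1+\dots+\tau_D$, so it vanishes. ∎

**Proof of (3.4).** Since $\sigma_1(t)=\int_0^\infty\sin(st)\,ds$ as a tempered distribution,

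$$
k_1(c)=\int_0^\infty\!\!\int_0^\infty e^{-(s^2+t^2)/2}\sinh(cst)\,ds\,dt=\sum_{r\ge0}\frac{(2^rr!)^2}{(2r+1)!}\,c^{2r+1}=\frac{\arcsin c}{\sqrt{1-c^2}}.
$$

The bivariate Gaussian density with unit variances and correlation $c$ satisfies Price's identity $\partial_c\gamma=\partial_{t_1}\partial_{t_2}\gamma$. With (2.1) this gives $k_\tau'=\tau^2k_{\tau+1}$, and (3.4) follows. ∎

### A.2 Proof of Theorems 1 and 2(a)

**Sufficiency.** Assume (1.2). For even $n\ge4$, the number $n\tau-D$ is even and non-negative, so $M_n=0$ in general position by Lemma 2. Subsets of a configuration in general position are in general position. Hence only pairings survive in (3.6).

For $n=2m$, each pairing has coefficient $\langle w^{2m}N(N-1)\cdots(N-m+1)\rangle$. For Poisson width this is $\lambda^{-m}\lambda^m=1$. For fixed width and $m\le N$ it is also $1$, because $\langle g^{-m}\rangle=(N-m)!/N!$. Odd correlators vanish whenever they exist. This proves Theorem 2(a) and the Wick property in Theorem 1.

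**A non-vanishing criterion.** We claim that for real $\tau>0$ and even $n\le D$,

$$
M_n\equiv0\ \text{in general position}\iff\tfrac12(D-n\tau)\in\{0,-1,-2,\dots\}.\tag{A.1}
$$

Let $\gamma_1$ be the standard Gaussian density on $\mathbb R$ and $\mathrm{He}_r$ the Hermite polynomials. By Price's identity,

$$
k_\tau^{(r)}(0)=\Big(\int\sigma_\tau\,\mathrm{He}_r\,\gamma_1\Big)^2.
$$

If these all vanished, all moments of $\sigma_\tau\gamma_1$ would vanish. Its Fourier transform is entire, so $\sigma_\tau$ would be zero. Thus $k_\tau(c)\ne0$ for some $c\in(-1,1)$.

Place $n/2$ pairs of unit vectors with this cosine in mutually orthogonal planes. Then $\mathcal G_n=k_\tau(c)^{n/2}\neq0$, so $\mathcal G_n$ is non-zero on an open set. The polynomial $\langle\prod_iB(X_i,Z_i)^J\rangle$ is not identically zero, since it is positive when all its arguments equal one linearly independent real pair $(X,Z)$. The product of the two is therefore not identically zero, and (A.1) follows from (3.2) and (3.3).

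Under (1.2) we have $D/2-\tau\ge1$, so $M_2\not\equiv0$. This completes (ii) ⇒ (i).

**Necessity.** Assume (i). Equation (3.6) with $n=4$, and then with $n=6$, gives $M_4=M_6=0$ in general position. Since $D\ge6$, criterion (A.1) shows that $D/2-2\tau$ and $D/2-3\tau$ are non-positive integers. So $\tau$ is an integer, $D$ is even and $\tau\ge D/4$. Finally, $M_2\not\equiv0$ forces $D/2-\tau\ge1$. This is (1.2). ∎

### A.3 Proof of Theorem 2(b)

Put $m=N+1$ and define

$$
L_{ik}=\frac{\partial}{\partial X_i^1}\frac{\partial}{\partial X_k^2}-\frac{\partial}{\partial X_i^2}\frac{\partial}{\partial X_k^1},\qquad \mathcal L=\prod_{1\le i<k\le m}L_{ik}^{\,2J+1}.
$$

**Step 1: $\mathcal L$ annihilates the $2m$-point function.** The operator $L_{ik}$ kills $\sigma_\tau(\tilde\Theta\cdot X_i)\sigma_\tau(\tilde\Theta\cdot X_k)$. By the Leibniz rule, $L_{ik}^{2J+1}$ kills its product with any polynomial of degree at most $2J$. In particular it kills $\mathcal F^{(a)}(X_i,Z_i)\mathcal F^{(a)}(X_k,Z_k)$.

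Expand the product of the network at $X_1,\dots,X_m$. Every term uses some neuron twice, so $\mathcal L$ kills the product for each value of the parameters. After smearing, this is a finite linear relation among products of smeared fields, and we may take its expectation.

**Step 2: reduction to short distances.** Suppose that the correlator equals $W_{2m}$ on an open set, so that $\mathcal LW_{2m}=0$ there. The function $W_{2m}$ is real-analytic on the set where the $X_i$ are pairwise linearly independent. That set is dense and connected, since its complement is algebraic of codimension $D-1$. Hence $\mathcal LW_{2m}=0$ on all of it.

Let $e_1,\dots,e_D$ be the standard basis. Choose pairwise non-parallel unit vectors $P_1,\dots,P_m$ in the span of $e_4,e_5$. Take all polarizations equal to $e_1$, and set

$$
X_i=P_i+ry_i,\qquad X_{m+i}=P_i,\qquad \xi_i=y_i-(y_i\cdot P_i)P_i\ne0.
$$

We have

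$$
k_1(c)=\frac{\pi/2}{\sqrt{1-c^2}}-\frac{\arccos c}{\sqrt{1-c^2}},
$$

and the second term is analytic at $c=1$. By (3.4), $k_\tau=(1-c^2)^{1/2-\tau}\alpha(c)+\beta(c)$, where $\alpha,\beta$ are analytic at $1$ and $\alpha(1)\ne0$.

For the pair $(i,m+i)$ we have $1-c^2=r^2\xi_i^2/X_i^2$, and the spin factor tends to $\langle B(P_i,e_1)^{2J}\rangle>0$. All other two-point functions stay smooth as $r\to0^+$. Therefore

$$
r^{m(2\tau-1)}\,W_{2m}\ \longrightarrow\ \kappa\prod_{i=1}^m|\xi_i|^{1-2\tau},\qquad\kappa\ne0,
$$

locally uniformly with all $y$-derivatives. Since $\mathcal L$ is homogeneous, it kills this limit when it acts on the $y_i$.

**Step 3: contradiction.** The limit is homogeneous in each $y_i$ separately. So it is killed by each part of $\mathcal L$ of fixed degree in every $\partial_{y_i}$. For a homogeneous polynomial $q$ of degree $k$,

$$
q(\partial_y)\,|\xi|^{1-2\tau}=|\xi|^{1-2\tau-2k}\Big[(-2)^k\big(\tau-\tfrac12\big)_k\,q(\xi)+\xi^2\,\tilde q(\xi)\Big],
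$$

where $\tilde q$ is a polynomial and the Pochhammer symbol is non-zero.

Applying this in each variable gives a polynomial identity in the $\xi_i\perp P_i$, which remains true for complex $\xi_i$. It follows that the symbol of each part of $\mathcal L$, and hence that of $\mathcal L$, vanishes whenever all the $\xi_i$ are null.

Now take $\xi_k=e_1+k\,e_2+\sqrt{-1-k^2}\;e_3$. These vectors are null and orthogonal to $P_k$. The symbol of $\mathcal L$ at this point is $\prod_{i<k}(k-i)^{2J+1}\neq0$, a contradiction. ∎

### A.4 Proof of Theorem 3

We work on $S^5$ with its uniform probability measure $d\hat X$ and the corresponding norm. Define

$$
(Tf)(\tilde\Theta)=\int d\hat X\;\sigma_2(\tilde\Theta\cdot X)\,f(X).
$$

**Eigenvalues of $T$.** Let $Y$ be a homogeneous harmonic polynomial of even degree $k$. Then $Y(X)e^{-X^2/2}=Y(-\partial)e^{-X^2/2}$. So the average of $\sigma_2(\tilde\Theta\cdot X)Y(X)$ over Gaussian $X\in\mathbb R^6$ is $Y(\tilde\Theta)\int\sigma_2^{(k)}\gamma_1$. From $\sigma_2(t)=-\int_0^\infty s\cos(st)\,ds$ we get

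$$
\int\sigma_2^{(k)}\gamma_1=-(-2)^{k/2}\,(k/2)!.
$$

The same average equals $(TY)(\tilde\Theta)$ times the finite radial moment $\langle|X|^{k-2}\rangle=2^{k/2-2}(k/2+1)!$. As in Lemma 1, both evaluations are justified by continuation in $\tau$. Hence

$$
TY=-(-1)^{k/2}\,\frac{8}{k+2}\,Y.\tag{A.2}
$$

**Vector harmonics.** We use the following decomposition [19]. The divergence-free fields on $S^5$ split into inequivalent irreducible representations of $SO(6)$, labelled by $l\ge1$. The $l$-th consists of fields whose components $j_M$ are homogeneous harmonic polynomials of degree $l$, with $X\cdot j=\partial\cdot j=0$. On it, $\delta d=(l+1)(l+3)$.

The fields on $\mathbb{RP}^5$ are those with $l$ odd. By rotation invariance, different values of $l$ are uncorrelated, so it suffices to treat one.

Put $\phi_{MN}=X_Mj_N-X_Nj_M$. Then $\int d\hat X\,\mathcal F(X,j)=\Theta^M\eta^N(T\phi_{MN})(\tilde\Theta)$, whose mean square is $\sum_{M,N}\|T\phi_{MN}\|^2$.

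The function $\phi_{MN}$ has harmonic components of degrees $l\pm1$, and the lower one is $(\partial_Mj_N-\partial_Nj_M)/(2l+4)$. Its squared norm equals its inner product with $\phi_{MN}$. Using $X^M\partial_Mj_N=l\,j_N$ and $X^M\partial_Nj_M=-j_N$, and summing over $M,N$, this is $\frac{l+1}{l+2}\|j\|^2$.

The total squared norm of $\phi$ is $2\|j\|^2$, so the upper component has $\frac{l+3}{l+2}\|j\|^2$. By (A.2) the mean square is

$$
\frac{64}{l+2}\left(\frac1{l+1}+\frac1{l+3}\right)\|j\|^2=\frac{128\,\|j\|^2}{(l+1)(l+3)}.
$$

The network has the same covariance as one neuron. Dividing by $\nu_1=128\pi^2$ and restoring the volume $\pi^3/2$ of $\mathbb{RP}^5$ gives (4.2).

Smearing $F$ with a two-form $f$ is the same as smearing $A$ with the divergence-free field $\delta f$. So $F$ has the Maxwell covariance, and its higher correlators follow from Theorems 1 and 2(a). ∎

### A.5 Proof of Theorem 4

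By Section 3, the correlator being continued is a Wick sum. It suffices to treat $n=2$.

**The logarithm.** For $|c|>1$ and $\pm\operatorname{Im}c>0$,

$$
k_1(c)=-\frac1c\Big[a(c^{-2})\log(\mp2ic)+b(c^{-2})\Big],
$$

where $a,b$ are convergent power series with $a(0)=1$ and $b(0)=0$. Differentiate $\tau-1$ times and put $c=1-x^2/2\epsilon$. For $\pm\operatorname{Im}\epsilon>0$ this gives

$$
\mathcal G_2=\epsilon^{-\tau}k_\tau(c)=\frac{(x^2/2)^{-\tau}}{\Gamma(\tau)}\big(\log x^2+\ell_\epsilon\big)+O(\epsilon\log\epsilon),\qquad \ell_\epsilon=\log\frac{\pm i}{\epsilon}-\sum_{r=1}^{\tau-1}\frac1r.\tag{A.3}
$$

The error is uniform on compact subsets of $x\neq0$. For $D=6$ and $\tau=2$, Lemma 1 gives $S_2=8\,\mathcal G_2$.

**The spin factor.** The average $\langle B_1^JB_2^J\rangle$ is a polynomial in $\epsilon$, so only its value at $\epsilon=0$ matters. Traceless sources see only null $z_i$, and then there are no self-contractions.

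Each $B_i$ is a $2\times2$ determinant of Gaussians. Cayley's identity $\det(\partial)\det^s=s(s+1)\det^{s-1}$ counts the contractions between them:

$$
\langle B_1^JB_2^J\rangle=J!\,(J+1)!\,\big[(X_1\cdot X_2)(Z_1\cdot Z_2)-(X_1\cdot Z_2)(X_2\cdot Z_1)\big]^J.
$$

By (2.4), the bracket is $-\frac12x^2\,z_1\cdot I\cdot z_2$. Together with (A.3) this proves (4.3).

**Pairing with sources.** For complex $s$ let $K_s=(z_1\cdot I\cdot z_2)^J(x^2)^{-s}$, and write $(j_1,Kj_2)$ for a kernel $K$ integrated against two sources with disjoint supports. Expand

$$
K_s=\sum_{k=0}^J(-1)^k\binom JkT_k,\qquad T_k=2^k(z_1\cdot z_2)^{J-k}(z_1\cdot x)^k(z_2\cdot x)^k(x^2)^{-s-k}.
$$

Since $j_1$ is traceless and conserved, we may drop multiples of $z_1^2$ and terms of the form $z_1\cdot\partial(\cdots)$. Modulo $z_1^2$,

$$
z_1\cdot\partial\Big[2^{k-1}(z_1\cdot z_2)^{J-k}(z_1\cdot x)^{k-1}(z_2\cdot x)^k(x^2)^{1-s-k}\Big]=k\,T_{k-1}-(s+k-1)\,T_k.
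$$

For $s>0$ we may therefore replace $T_k$ by $k!\,T_0/(s)_k$. The Chu–Vandermonde identity then gives

$$
(j_1,K_sj_2)=\frac{s-1}{s+J-1}\iint\frac{j_1(x_1)\cdot j_2(x_2)}{(x_{12}^2)^s}.\tag{A.4}
$$

This is the position-space form of the known transverse part of a conformal two-point function [20]. Because the supports are disjoint, it extends by analyticity to all $s\ne1-J$.

**The divergence cancels.** We show that (A.4) vanishes at $s=2-J$. For $J=1$ the prefactor is zero.

For $J\ge2$, every monomial of $(x_{12}^2)^{J-2}$ has degree at most $J-2$ in $x_1$ or in $x_2$. So it is enough to show that a source has no moments of degree $k<J$.

Let $f(p,z)$ be the term of degree $k$ in the Taylor series of its Fourier transform, contracted with $J$ copies of $z$. Conservation gives $Rf=0$, where $R=p\cdot\partial_z$. In the Fock inner product on polynomials, $R^\dagger=z\cdot\partial_p$ and $[R^\dagger,R]f=(J-k)f$. Hence

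$$
0=\|Rf\|^2=\|R^\dagger f\|^2+(J-k)\|f\|^2,
$$

and $f=0$. The coefficient of $\ell_\epsilon$ in (4.3) therefore integrates to zero against the sources.

**The finite part.** We have $K_s\log x^2=-\partial_sK_s$. Differentiating (A.4) at $s=2-J$ gives

$$
(j_1,K_{2-J}\log x^2\,j_2)=\begin{cases}-\displaystyle\iint\frac{j_1\cdot j_2}{x^2},&J=1,\\[8pt](1-J)\displaystyle\iint j_1\cdot j_2\,(x^2)^{J-2}\log x^2,&J\ge2.\end{cases}
$$

By (4.4), both cases equal $(-1)^J4^J\pi^2\big((J-1)!\big)^2\iint j_1\cdot j_2\,E_J$. Multiplying by the constant in (4.3) gives $\nu_J\iint j_1\cdot j_2\,E_J$, which is (4.5) for $n=2$. ∎

### A.6 Proof of Corollary 5

The sufficiency argument of A.2 uses only the scalar factor $S_n$, so it applies to (4.6), where $\tau=d/2$. It remains to compute the two-point function.

The average of the two determinants is $(p+1)!\det_{0\le a,b\le p}(Z_a\cdot Z_b')$, with $Z_0=X_1$ and $Z_0'=X_2$. At $\epsilon=0$, taking the Schur complement of the entry $X_1\cdot X_2$ turns this into

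$$
-\tfrac12(p+1)!\;x^2\det_{1\le a,b\le p}(z_a\cdot I\cdot z_b').
$$

Put $\omega_{\mu\nu}=I_{\mu\nu}/x^2=-\frac12\partial_{1\mu}\partial_{2\nu}\log x^2$. By (3.3) and (A.3),

$$
\langle AA\rangle_\epsilon=-\kappa\,(\log x^2+\ell_\epsilon)\det_{p\times p}(z_a\cdot\omega\cdot z_b')+o(1),\qquad\kappa>0.
$$

The double form $\omega$ is closed in each point, and so are its exterior powers. Both exterior derivatives must therefore act on $\log x^2$. The cofactor expansion then gives, as distributions at separated points,

$$
\lim_{\epsilon\to0}\langle dA\,dA\rangle_\epsilon=2(p+1)\,\kappa\det_{(p+1)\times(p+1)}(z_a\cdot\omega\cdot z_b').
$$

The Feynman-gauge propagator of the free $p$-form is a positive multiple of $\det(z_a\cdot z_b')/(x^2)^p$. Applying the two exterior derivatives to this kernel gives $2p(p+1)$ times the same determinant. The two field-strength correlators thus agree up to a positive constant. ∎

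## References

[1] R. M. Neal, *Bayesian Learning for Neural Networks*, Springer (1996).

[2] J. Halverson, A. Maiti and K. Stoner, *Neural Networks and Quantum Field Theory*, arXiv:2008.08601.

[3] J. Halverson, *Building Quantum Field Theories Out of Neurons*, arXiv:2112.04527.

[4] J. Halverson, J. Naskar and J. Tian, *Conformal Fields from Neural Networks*, arXiv:2409.12222.

[5] S. Leutheusser and J. Naskar, *Notes on algebraic perspective on neural network conformal theories*, arXiv:2609.37074.

[6] M. Dogra, J. Halverson and J. Naskar, *Spinning Conformal Correlators from Neural Networks*, arXiv:2608.15001.

[7] C. Ferko, D. C. Hackett and J. Halverson, *Gauge Fields in Neural Network Field Theory*, arXiv:2611.36751.

[8] E. S. Fradkin and A. A. Tseytlin, *Conformal supergravity*, Phys. Rept. 119 (1985) 233.

[9] T. R. Harvey, *What Neural Network Field Theory Can and Cannot Realise on a Computer*, arXiv:2608.21523.

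[10] C. Ferko and A. Mutchler, *Neural Network Field Theory at Finite Width*, arXiv:2608.21588.

[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer (1983).

[12] M. Brion and M. Vergne, *Arrangement of hyperplanes I: Rational functions and Jeffrey–Kirwan residue*, Ann. Sci. École Norm. Sup. 32 (1999) 715.

[13] A. Pinkus, *Ridge Functions*, Cambridge University Press (2015).

[14] C. Sleight and M. Taronna, *Bootstrapping Inflationary Correlators in Mellin Space*, arXiv:1907.01143.

[15] J. Maldacena, *Einstein Gravity from Conformal Gravity*, arXiv:1105.5632.

[16] G. L. Pimentel, N. Righi and B. Tafreshi, *Local Measures in Odd de Sitter*, arXiv:2610.36045.

[17] D. S. Ageev, Y. A. Ageeva and A. S. Bernakevich, *Neural Network Field Theory and the AdS/CFT Correspondence*, arXiv:2611.33281.

[18] M. S. Costa, J. Penedones, D. Poland and S. Rychkov, *Spinning Conformal Correlators*, arXiv:1107.3554.

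[19] A. Ikeda and Y. Taniguchi, *Spectra and eigenforms of the Laplacian on $S^n$ and $P^n(\mathbb C)$*, Osaka J. Math. 15 (1978) 515.

[20] V. K. Dobrev, G. Mack, V. B. Petkova, S. G. Petrova and I. T. Todorov, *Harmonic Analysis on the n-Dimensional Lorentz Group and Its Application to Conformal Quantum Field Theory*, Lect. Notes Phys. 63, Springer (1977).
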